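# Optimal density estimation from an imperfect computer model with a hierarchical model error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcome of a technical system differs from a known computer model by $\alpha$ times an unknown $(p,C)$-smooth generalized hierarchical interaction model of order $d^*$. The input distribution is known and arbitrary on a cube, and $n$ experiments are observed with measurement errors of order $\alpha$. We determine, up to logarithmic factors, the minimax $L_1$ rate for estimating the $r$-smooth density of the error-free outcome. The result holds for all $\alpha\in(0,1]$ and $r>0$ if $p\ge d^*/2$ or $p\le1$, and hence for all $p$ if $d^*\le2$. The matching lower bound needs level at least two, at least two summands per level, more than $2d^*$ inputs and large $C$. Unlike the regression rate, the density rate is not a function of $p/d^*$ alone. For $1<p<d^*/2$ our bounds do not always match.

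## 1 Introduction

We ask how accurately the uncertainty in the outcome of a technical system can be quantified from an imperfect computer model, a known input distribution and $n$ experiments.

Kersting and Kohler [10] (see also [8]) study this task for the vibration amplitude of a beam. They fit the model error by a neural network and apply a kernel density estimate to the improved surrogate model. If the model error is $\alpha$ times a $(p,C)$-smooth hierarchical interaction model of order $d^*$ and the density is $r$-smooth, their $L_1$ error bound is, up to logarithms,

$$\big(\alpha\, n^{-p/(2p+d^*)}\big)^{r/(r+1)}.\tag{1}$$

Their regression theorem admits noise of order $\alpha$. Their density bound needs much smaller noise, since the method really estimates the density of the noise-free outcome. We take this density as the target and admit measurement errors of order $\alpha$. The plug-in argument then still gives (1).

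Under the conditions in the abstract we find the optimal rate. It has three consequences.

- The rate (1) is optimal only for very accurate computer models or very smooth model errors. We give the exact threshold.
- Models with the same regression rate can have different density rates. For $\alpha=r=1$ and $(d^*,p)=(2,1),(4,2),(6,3)$, formula (1) gives $n^{-1/8}$ each time. The optimal rates are $n^{-1/6}$, $n^{-4/21}$ and $n^{-1/5}$.
- Unknown inner functions cost at most logarithms in regression [4], but here they can cost a power of $n$.

Our estimate first selects a linear smoother whose *bias* can be of smaller order than the minimax regression error. The random error of this smoother may be large. Its systematic effect on the density is then removed exactly.

Density estimates based on surrogate models were analyzed in [7, 11]. A first-order correction for the smoothed distribution function of a conditional mean is given in [15], and level set functionals with nonvanishing gradient are treated in [5]. First-order corrections leave a remainder that is quadratic in the regression error, which for several functionals is unavoidable without structural assumptions [3]. For higher-order corrections see [16] and, in connection with deep learning, [9]. We know of no earlier minimax result for the present problem.

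Several of our tools are borrowed. Unbiased estimation of trigonometric functions of a signal and moment matching go back at least to [14]. Model selection for quadratic functionals is used in [13], and ridge leverage in [2].

## 2 Mathematical description of the problem

- The input $X$ takes values in $[0,1]^d$. Its distribution $\mathbf P_X$ and the measurable computer model $m:[0,1]^d\to\mathbb R$ are known and otherwise arbitrary.
- The outcome is $m^*(X)$, where $m^*=m+\alpha f$. Here $\alpha\in(0,1]$ is known and may depend on $n$, and $f$ is an unknown member of the class $\mathcal F$ of Section 3.
- We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, where
$$Y=m^*(X)+\alpha\varepsilon,\qquad \mathbf E\{\varepsilon|X\}=0,\qquad \mathbf E\{e^{\varepsilon^2/4}|X\}\le2 .$$
- The density $g$ of $m^*(X)$ exists, vanishes outside $[0,1]$ and is $(r,C)$-smooth on $\mathbb R$ for some $r>0$.

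The minimax risk is

$$\mathcal R_n(\alpha)=\sup_{\mathbf P_X,\,m}\ \inf_{\hat g}\ \sup_{f,\,\varepsilon}\ \mathbf E\int|\hat g(y)-g(y)|\,dy ,$$

where the suprema are subject to these assumptions.

We write $\Lambda=\log n$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L_2(\mathbf P_X)$. Positive constants $c$ may change from line to line. They depend only on $r$ and the parameters of $\mathcal F$. Throughout, $n$ exceeds such a constant.

## 3 Generalized hierarchical interaction model

Write $p=k+s$ with $k\in\mathbb N_0$ and $s\in(0,1]$. We call a function $(p,C)$-smooth if its partial derivatives of order $0,\dots,k$ are bounded by $C$ and those of order $k$ are Hölder continuous with exponent $s$ and constant $C$. Fix $k^*\in\mathbb N$.

- A model of order $d^*$ and level $0$ has the form $\Gamma(a_1^Tx,\dots,a_{d^*}^Tx)$ with $|a_j|\le C$.
- A model of order $d^*$ and level $l+1$ has the form
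$$\sum_{k=1}^{k^*}\Gamma_k\big(f_{1,k}(x),\dots,f_{d^*,k}(x)\big),$$
where the $f_{j,k}$ have order $d^*$ and level $l$, and the $\Gamma_k$ are Lipschitz continuous with constant $C$.

The class $\mathcal F$ consists of the models of order $d^*$ and level $l$ in which all functions $\Gamma,\Gamma_k$ are $(p,C)$-smooth. These are the models of [4, 10], with the constants fixed.

Set $q=d^*/p$. We distinguish three cases:

$$\gamma=\begin{cases}q/2&\text{(A): } l=0,\ p\ge d^*/2,\\[2pt] \dfrac q2\Big(1+\dfrac1p\Big)&\text{(B): } l\ge1,\ p>1,\ p\ge d^*/2,\\[4pt] q&\text{(C): otherwise.}\end{cases}$$

The construction for case (C), with $\gamma=q$, is valid for all parameters.

## 4 Definition of the estimate

**Feature maps.** A model is computed by a fixed finite tree. Node $v$ applies a function $\Gamma_v$ to an input $F_v^\theta(x)\in\mathbb R^{d^*}$. The parameter $\theta$ collects all $\Gamma_v$ and all vectors $a_j$, and $f_\theta$ is the resulting function. All inputs lie in a fixed cube $B$.

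For $p>1$ let $w_v^\theta(x)$ be the derivative of $f_\theta(x)$ with respect to the output of node $v$. It is the product of one partial derivative $\partial_j\Gamma_u(F_u^\theta(x))$ for each proper ancestor $u$ of $v$. For $l=0$ put $w_v^\theta=1$. Let $\rho\in[1/n,1]$.

- Fix compactly supported, continuously differentiable tensor product wavelets with at least $\lceil p\rceil$ vanishing moments [6]. For dyadic $s\le1$ let $\Psi_s$ be the vector of all scaling functions and wavelets $\psi(\cdot/s-k)$ whose support meets $B$. Let $B^+$ be a fixed cube containing a neighbourhood of all these supports. Set
$$\phi_{s,\theta}(x)=s^{p-d^*/2}\big(w_v^\theta(x)\,\Psi_s(F_v^\theta(x))\big)_v .$$
- Let $\Theta(\eta)$ be the finite set of parameters in which each $a_j$ belongs to a fixed minimal $\rho^{\max\{1,1/p\}}$-net, and each $\Gamma_v$ to a minimal $\eta$-net for the supremum norm on $B^+$. All nets consist of admissible elements. The entropy bound for Hölder balls [12] gives
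$$\log|\Theta(\eta)|\le c(\eta^{-q}+\Lambda).\tag{2}$$
- Define a finite dictionary $\Phi$ of vector-valued maps. The dyadic scales $s$ are always listed in increasing order.
  - (A) $\phi=(\phi_{s,\theta})_{\rho^{1/p}/2<s\le1}$. This depends only on the $a_j$, which range over their net.
  - (B) $\phi=\big((\phi_{s,\theta_s})_{\rho^{1/p}/2<s\le s_0},\,f_{\theta_*}\big)$. Here $s_0$ is the largest dyadic number not exceeding $\rho^{1/(2p-1)}$, $\theta_s\in\Theta(\rho s^{1-p})$ and $\theta_*\in\Theta(s_0^p)$.
  - (C) $\phi=f_\theta$ with $\theta\in\Theta(\rho)$.

In case (B), the blocks of largest dimension use the coarsest nets.

**Selection of a smoother.** Put $Z_k=(Y_k-m(X_k))/\alpha$ and $n'=\lfloor n/5\rfloor$. Take disjoint index sets $I_1,I_2,I_4$ of size $n'$ and $I_3$ of size $2n'$.

- For $\phi\in\Phi$ let $LL^T=\int\phi\phi^Td\mathbf P_X+\rho^2I$ be the Cholesky decomposition, and set $\zeta=L^{-1}\phi$.
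- Set $\hat\mu_j=\frac1{n'}\sum_{k\in I_j}Z_k\zeta(X_k)$, and choose $\hat\phi\in\Phi$ maximizing $\hat\mu_1^T\hat\mu_2$.
- Let $A$ be the integral operator on $L_2(\mathbf P_X)$ with kernel $A(x,x')=\zeta(x)^T\zeta(x')$.

In the estimates below, $\zeta$ and $A$ are those of $\hat\phi$.

**The corrected estimate.** Let $\kappa$ be a smooth even function supported in $[-1,1]$ and equal to one near zero. Let $K(y)=\frac1{2\pi}\int e^{-i\omega y}\kappa(\omega)\,d\omega$ and $K_h=h^{-1}K(\cdot/h)$. For a bandwidth $h\in(0,1]$ use

$$b=h/\alpha,\qquad \rho^2=n^{-2/(2+\gamma)}+\Lambda^2b^{-q}/n,\qquad G=\{x:A(x,x)\le nb^2\}.\tag{3}$$

- Draw an independent Poisson variable $N$ with mean $n'$. If $N>2n'$, set $\hat g(y)=\int K_h(y-m)\,d\mathbf P_X$.
- Otherwise let $(X_k',Z_k')$, $k\le N$, be the first $N$ observations in $I_3$, and set
$$W_\omega(x)=1_G(x)\,e^{i\omega m(x)}\prod_{k=1}^N\Big(1+\frac{i\omega\alpha}{n'}A(x,X_k')Z_k'\Big),$$
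$$\hat\varphi(\omega)=\int W_\omega\,d\mathbf P_X+\frac{i\omega\alpha}{n'}\sum_{k\in I_4}(W_\omega-AW_\omega)(X_k)\,Z_k,$$
$$\hat g(y)=\operatorname{Re}\frac1{2\pi}\int e^{-i\omega y}\kappa(h\omega)\hat\varphi(\omega)\,d\omega .$$

**The plug-in estimate.** Use dictionary (C) with $\rho=n^{-1/(2+q)}$. Set $\hat f=\hat\mu_4^T\zeta$ and $\tilde g(y)=\int K_h(y-m-\alpha\hat f)\,d\mathbf P_X$.

Both estimates are set to zero outside $[0,1]$.

## 5 Main Result

Define

$$R_0=\big(\alpha n^{-\frac1{2+q}}\big)^{\frac r{r+1}},\quad R_1=\Big(\frac{\alpha^2}n\Big)^{\frac r{2r+3}},\quad R_2=\Big(\frac{\alpha^{2+q}}n\Big)^{\frac r{r+2+q}},\quad R_3(\gamma)=\big(\alpha n^{-\frac1{2+\gamma}}\big)^{\frac{2r}{r+2}} .$$

The term $R_0$ is (1), and $R_1$ is the random error of the correction. The term $R_2$ comes from regions that receive few experiments, and $R_3$ from the unknown structure.

**Theorem 1** *Let $p,r>0$ and $\alpha\in(0,1]$, and let the assumptions of Section 2 hold.*

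*a) With $h=R_0^{1/r}$,*
$$\mathbf E\int|\tilde g-g|\le c(\log n)^2R_0 .$$

*b) With $h=\max\{R_1,R_2,R_3(\gamma)\}^{1/r}$,*
$$\mathbf E\int|\hat g-g|\le c(\log n)^6\max\{R_1,R_2,R_3(\gamma)\}.$$

**Theorem 2** *Let $p,r>0$, $\alpha\in(0,1]$ and $d\ge d^*+1$, and let $C$ exceed a constant depending on $p,r,d^*$. Then*
$$\mathcal R_n(\alpha)\ge c\big(\min\{R_0,R_1\}+(\log n)^{-r}R_2\big).$$
*If in addition $d\ge2d^*+1$, $l\ge2$ and $k^*\ge2$, then*
$$\mathcal R_n(\alpha)\ge cR_3(\gamma^*),\qquad\text{where}\quad\gamma^*=\frac{d^*}{2p}\Big(1+\frac1{\max\{p,1\}}\Big).$$
*Both bounds hold already for the linear computer model $m(x)=x^{(d)}$ and input distributions with a Lebesgue density.*

Write $\approx$ for equality up to constants and powers of $\log n$.

**Corollary 1** *Let $d\ge d^*+1$ and let $C$ be as in Theorem 2.*

*a) Assume $p\ge d^*/2$ or $p\le1$, and $d\ge2d^*+1$, $l\ge2$, $k^*\ge2$. Then, uniformly in $\alpha\in(0,1]$,*
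$$\mathcal R_n(\alpha)\approx\min\{R_0,R_1\}+R_2+R_3(\gamma^*).$$

*b) If $l=0$ and $p\ge d^*/2$, then $\mathcal R_n(\alpha)\approx\min\{R_0,R_1\}+R_2$.*

*c) Let $p>0$ and $l\ge0$ be arbitrary, and let $\alpha=n^{-a}$ with $a\ge0$. Then $\mathcal R_n(\alpha)\approx R_0$ if and only if*
$$a\ge\frac{(r+1)d^*-p}{2p+d^*}.$$
*Otherwise $\hat g$ improves on $R_0$ by a power of $n$.*

**Remark 1.** Suppose, as in [10], that the target is instead an $(r,C)$-smooth density of $Y$ supported in $[0,1]$, and that $\mathbf E|Y-m^*(X)|^2\le(\alpha^*)^2\le1$. By Taylor's formula and $\mathbf E\{\varepsilon|X\}=0$, the laws of $Y$ and $m^*(X)$ smoothed with $K_h$ differ in $L_1$ by at most $c(\alpha^*/h)^2$. Lemma 3 below does not use $g$. So Theorem 1 b) holds with $(\alpha^*)^{2r/(r+2)}$ included in both maxima. Under the restriction on $\alpha^*$ in Corollary 1 of [10], this term is smaller than $R_0$ by a power of $n$.

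**Remark 2.** For $1<p<d^*/2$, and also for $l=1$, the bounds do not always match. Knowledge of $m$ and $\mathbf P_X$ corresponds to unlimited computer experiments and additional inputs. The estimates use the parameters of the class and an exhaustive search, and we make no claim about their computational cost.

## 6 Application to examples

The table lists the exponent $e$ in the rate $n^{-e}$ for $\alpha=1$, under the conditions of Corollary 1.

| $r$ | $(d^*,p)$ | rate (1) | optimal, level $0$ | optimal, level $\ge2$ |
|---|---|---|---|---|
| 1 | (1, 2) | 1/5 | 1/5 | 1/5 |
| 1 | (1, 1) | 1/6 | 1/5 | 1/5 |
| 1 | (2, 1) | 1/8 | 1/5 | 1/6 |
| 1 | (4, 2) | 1/8 | 1/5 | 4/21 |
| 1 | (6, 3) | 1/8 | 1/5 | 1/5 |
| 1/2 | (2, 1) | 1/12 | 1/9 | 1/10 |
| 1/2 | (4, 2) | 1/12 | 1/9 | 1/9 |

## 7 Proofs

### 7.1 The dictionary

**Lemma 1** *Let $1/n\le\rho\le n^{-1/(3+q)}$. The maps $\phi\in\Phi$ consist of $M\le c\Lambda$ blocks, of dimensions $J_1,\dots,J_M$, and the following hold.*

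*(i) For every $f\in\mathcal F$ there are $\phi\in\Phi$ and $\beta$ with $\|f-\beta^T\phi\|_\infty\le c\Lambda\rho$ and $|\beta|^2\le c\Lambda$.*

*(ii) The first $k$ blocks can be chosen in at most $e^{H_k}$ ways, where $\Lambda\le H_k\le c\rho^{-\gamma}$ and $J_kH_k\le c\Lambda\rho^{-2\gamma}$.*

*(iii) $|\phi(x)|^2\le c\Lambda$. For each $b\in(0,1]$, $\phi$ splits into a possibly empty initial segment $\phi'$ with $|\phi'(x)|^2\le c\Lambda b^{2-q}$ and a rest with at most $cb^{-q}$ coordinates.*

**Proof.** Rounding the $a_j$ to their net changes $f$ by at most $c\rho$. So assume that $f=f_\theta$ with rounded vectors, and use these vectors in all approximating parameters. If the components of $\theta$ and $\theta'$ differ by at most $\eta$ on $B^+$, then Lipschitz continuity and induction over the tree give

$$|F_v^\theta-F_v^{\theta'}|\le c\eta,\qquad|f_\theta-f_{\theta'}|\le c\eta.\tag{4}$$

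Together with (2), this settles case (C).

The vector $\Psi_s$ has at most $cs^{-d^*}$ coordinates. They are bounded by $c$ and Lipschitz with constant $c/s$, and at most $c$ of them are nonzero at any point. Hence $|\phi_{s,\theta}|^2\le c(s^p)^{2-q}$. Since $q\le2$ in cases (A) and (B), (iii) follows by putting the blocks with $s^p\le b$ into $\phi'$.

Let $\Delta$ be $(p,2C)$-smooth with $|\Delta|\le cs_0^p$ on $B^+$. Start its wavelet expansion at scale $s_0$. The scaling coefficients are bounded by $cs_0^p$. By Taylor's formula and the vanishing moments, the wavelet coefficients at scale $s$ are bounded by $cs^p$. Thus, on $B$,

$$\Big|\Delta-\sum_{\rho^{1/p}/2<s\le s_0}t_s^T\Psi_s\Big|\le c\rho,\qquad\text{with all coordinates of $t_s$ bounded by }cs^p.\tag{5}$$

In particular $|s^{d^*/2-p}t_s|\le c$. In case (A), apply (5) with $s_0=1$ and $\Delta=\Gamma$. This gives (i), and (ii) holds with $H_k=c\Lambda$ and $J_k\le c\rho^{-q}$.

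Now consider case (B). Put $\eta_s=\rho s^{1-p}$. In the range of scales used,

$$s^p\le s_0^p\le\eta_s\le c\rho^{1/p}.\tag{6}$$

Choose $\theta_*$ within $s_0^p$ of $\theta$ and $\theta_s$ within $\eta_s$ of $\theta$. Mark their components by $*$ and $s$, and let $\Delta_v=\Gamma_v-\Gamma_v^*$. At each node,

$$\Gamma_u(F_u)-\Gamma_u^*(F_u^*)=\Delta_u(F_u)+\Big(\int_0^1\nabla\Gamma_u^*\big(F_u^*+t(F_u-F_u^*)\big)dt\Big)^T(F_u-F_u^*),$$

and at the leaves $F_u=F_u^*$. Iteration yields the identity

$$f_\theta=f_{\theta_*}+\sum_v\bar w_v\,\Delta_v(F_v),\tag{7}$$

where $\bar w_v$ is the product of the averaged partial derivatives along the ancestors of $v$.

The function $\Gamma_u^*-\Gamma_u^s$ is $(p,2C)$-smooth and bounded by $2\eta_s$ on $B^+$. By the interpolation inequality for Hölder norms, its gradient is at most $c\eta_s^{1-1/p}$ on $B$. Moreover, $\nabla\Gamma_u^*$ is Hölder continuous with exponent $\min\{1,p-1\}\ge1-1/p$. With (4) we get $|\bar w_v-w_v^s|\le c\eta_s^{1-1/p}$.

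Expand each $\Delta_v$ by (5). By (6), $s\le\eta_s^{1/p}$, so

$$\big|\bar w_v\,t_{v,s}^T\Psi_s(F_v)-w_v^s\,t_{v,s}^T\Psi_s(F_v^s)\big|\le cs^p\eta_s^{1-1/p}+cs^{p-1}\eta_s\le c\rho .$$

Summing over nodes and scales in (7) proves (i).

By (6), $\Lambda\le c\eta_s^{-q}$, and $\eta_s^{-q}$ grows geometrically along the scales. By (2) we may therefore take $H=c\eta_s^{-q}$ for the segment ending at scale $s$. For this block,

$$JH\le c(s^p\eta_s)^{-q}=c(\rho s)^{-q}\le c\rho^{-q(1+1/p)}=c\rho^{-2\gamma}.$$

For the last block we have $J=1$ and may take $H=cs_0^{-d^*}\le c\rho^{-d^*/(2p-1)}$. This also bounds the earlier values of $H$. Since $2p^2\le(p+1)(2p-1)$, we have $d^*/(2p-1)\le\gamma$, and (ii) follows. ∎

### 7.2 Selection of the smoother

Fix $\phi\in\Phi$ and let $Z=f(X)+\varepsilon$. Then $Z$ is sub-Gaussian and $\mathbf E\{Z^2|X\}\le c$. By definition of $\zeta$,

$$\int\zeta\zeta^Td\mathbf P_X\le I,\qquad0\le A\le I,\qquad|\zeta(x)|\le|\phi(x)|/\rho.\tag{8}$$

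Since $L$ is lower triangular, an initial segment of $\zeta$ is obtained in the same way from the corresponding initial segment of $\phi$. In particular, the $k$-th block $\zeta_k$ depends only on the first $k$ blocks of $\phi$.

With $\mu=\mathbf E\{Z\zeta(X)\}$ set

$$D(\phi)=\min_\beta\big\{\|f-\beta^T\phi\|^2+\rho^2|\beta|^2\big\}=\|f\|^2-|\mu|^2 .$$

The minimizer satisfies $\beta^T\phi=\mu^T\zeta=Af$. Consequently,

$$\|f-Af\|^2\le D(\phi),\qquad\|f-Af\|_\infty\le c+c\sqrt{\Lambda D(\phi)}/\rho.\tag{9}$$

**Lemma 2** *If $n^{-1/(2+\gamma)}\le\rho\le n^{-1/(3+q)}$, then $\mathbf ED(\hat\phi)\le c\Lambda^4\rho^2$.*

**Proof.** We use Theorem 4 of Adamczak [1]. Let $S=\sup_\tau|\sum_k\tau(\xi_k)|$ for independent $\xi_k$ and a countable class of centered functions $\tau$. Let $\sigma^2=\sup_\tau\sum_k\mathbf E\tau(\xi_k)^2$, and let $U$ be the $\psi_1$-Orlicz norm of $\max_k\sup_\tau|\tau(\xi_k)|$. Then $S\le2\mathbf ES+c\sigma\sqrt t+cUt$ with probability at least $1-4e^{-t}$.

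For a fixed map $\chi$ with values in $\mathbb R^J$, write

$$\nu_j(\chi)=\frac1{n'}\sum_{k\in I_j}Z_k\chi(X_k)-\mathbf E\{Z\chi(X)\}.$$

If $\int\chi\chi^Td\mathbf P_X\le v^2I$ and $|\chi|\le u$, the theorem shows that with probability at least $1-4e^{-t}$,

$$|\nu_j(\chi)|\le c\,v\sqrt{(J+t)/n}+c\,u\sqrt\Lambda\,t/n.\tag{10}$$

The criterion decomposes as

$$\hat\mu_1^T\hat\mu_2=Q-D(\phi)-\nu_1(f-Af)-\nu_2(f-Af)+\sum_{k=1}^M\nu_1(\zeta_k)^T\nu_2(\zeta_k),$$

where $Q=\|f\|^2+\nu_1(f)+\nu_2(f)$ does not depend on $\phi$. Put $t_k=4H_k$. Since $\rho^{-\gamma}\le n\rho^2$, Lemma 1 gives

$$t_k\le cn\rho^2,\qquad J_kt_k\le c\Lambda(n\rho^2)^2 .$$

By (9) and (10) with $t=t_M$,

$$|\nu_j(f-Af)|\le c\Lambda\rho\sqrt{D(\phi)}+c\Lambda\rho^2\le D(\phi)/4+c\Lambda^2\rho^2 .$$

By (8), (10) with $t=t_k$, and $|\zeta_k|\le c\sqrt\Lambda/\rho$,

$$|\nu_1(\zeta_k)|\le c\Lambda\sqrt{(J_k+t_k)/n}.$$

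Conditionally on the data in $I_1$, apply (10) to the scalar function $\nu_1(\zeta_k)^T\zeta_k$. This gives

$$|\nu_1(\zeta_k)^T\nu_2(\zeta_k)|\le c\Lambda|\nu_1(\zeta_k)|\sqrt{t_k/n}\le c\Lambda^{5/2}\rho^2 .$$

Each bound with $t=t_k$ is needed for at most $e^{H_k}$ maps. Hence all bounds hold simultaneously with probability at least $1-cMn^{-3}$. On this event, for every $\phi$,

$$|\hat\mu_1^T\hat\mu_2-Q+D(\phi)|\le D(\phi)/2+c\Lambda^4\rho^2 ,$$

and so $D(\hat\phi)\le3\min_\phi D(\phi)+c\Lambda^4\rho^2$. By Lemma 1 (i) the minimum is at most $c\Lambda^2\rho^2$. Outside this event use $D(\hat\phi)\le\|f\|^2\le c$. ∎

### 7.3 Proof of Theorem 1

Let $g_h(y)=\int K_h(y-m^*)\,d\mathbf P_X$.

**Lemma 3** *Let $h\le1$, $\alpha^2\le nh^3$ and $(\alpha/h)^{2+q}\le n$. Without any assumption on the law of $m^*(X)$,*

$$\mathbf E\int_0^1|\hat g-g_h|\le c\Lambda^6\Big(\frac\alpha{\sqrt{nh^3}}+\frac{\alpha^{2+q}}{nh^{2+q}}+\frac{\alpha^2n^{-2/(2+\gamma)}}{h^2}\Big).$$

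**Proof.** The value $\rho$ in (3) satisfies the assumption of Lemma 2, since $\gamma\le q$ and $b^{-q}/n\le n^{-2/(2+q)}$.

The event $N>2n'$ has probability at most $1/n'$, and on it the error is at most $c\alpha/h$. Its contribution is covered by the first term. We may thus analyze the estimate that uses $N$ observations from an infinite independent sequence. Condition on the data in $I_1\cup I_2$ and put $e=f-Af$.

*Step 1: the discarded set.* If $b>1$, then $A(x,x)\le c\Lambda/\rho^2\le nb^2$ for all $x$. If $b\le1$, split $\zeta=(\zeta',\zeta'')$ as in Lemma 1 (iii). By (8) and (3),

$$|\zeta'(x)|^2\le c\Lambda b^{2-q}/\rho^2\le nb^2/2,\qquad\int|\zeta''|^2d\mathbf P_X\le cb^{-q}.$$

By Markov's inequality, in both cases

$$\mathbf P_X(G^c)\le c\rho^2/b^2.\tag{11}$$

*Step 2: the bias.* For independent, identically distributed and integrable $\xi_k$ we have $\mathbf E\prod_{k\le N}(1+\xi_k)=\exp(n'\mathbf E\xi_1)$. Therefore

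$$\mathbf EW_\omega=1_G\,e^{i\omega(m+\alpha Af)}.$$

Since $A$ is symmetric,

$$\mathbf E\{\hat\varphi(\omega)|W_\omega\}=\int W_\omega\,(1+i\omega\alpha e)\,d\mathbf P_X.\tag{12}$$

Fourier inversion gives, for $y\in[0,1]$,

$$\mathbf E\hat g(y)=\int_G\big[K_h(y-m-\alpha Af)-\alpha e\,K_h'(y-m-\alpha Af)\big]d\mathbf P_X .$$

The integrand is the first-order Taylor expansion of $K_h(y-m^*)$. As $\int|K_h''|\le c/h^2$,

$$\int_0^1|\mathbf E\hat g-g_h|\le c\|e\|^2/b^2+c\,\mathbf P_X(G^c).\tag{13}$$

*Step 3: the variance.* Let $|\omega|\le1/h$, $\lambda=\omega^2\alpha^2/n'$ and $S(x,x')=\mathbf E\{Z^2A(x,X)A(x',X)\}$. The product formula of Step 2 gives

$$\operatorname{Cov}\big(W_\omega(x),W_\omega(x')\big)=\mathbf EW_\omega(x)\,\overline{\mathbf EW_\omega(x')}\,\big(e^{\lambda S(x,x')}-1\big).$$

The kernel $S$ is positive semidefinite and of finite rank. By (8) its operator norm is at most $c$, and $S(x,x)\le cA(x,x)$. Hence $\lambda S(x,x)\le c$ on $G$, and in particular $\mathbf E\|W_\omega\|^2\le c$.

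For $j\ge1$ write the pointwise power $S(x,x')^{j-1}$ as a finite sum $\sum_a\chi_a(x)\chi_a(x')$. For $u$ vanishing outside $G$,

$$\iint u(x)\overline{u(x')}\,S(x,x')^j\,d\mathbf P_X\,d\mathbf P_X\le c\sum_a\|u\chi_a\|^2\le c\|u\|^2\sup_{x\in G}S(x,x)^{j-1}.$$

Summing the exponential series shows that the kernel $e^{\lambda S}-1$ has operator norm at most $c\lambda$ on $G$. So (12) has variance at most $c\lambda(1+\|e\|^2/b^2)$. Given $W_\omega$, the variance of $\hat\varphi(\omega)$ is at most $c\lambda\|(I-A)W_\omega\|^2\le c\lambda\|W_\omega\|^2$.

By the Cauchy–Schwarz inequality, Plancherel's theorem and $\alpha^2\le nh^3$,

$$\mathbf E\int_0^1|\hat g-\mathbf E\hat g|\le\frac{c\alpha}{\sqrt{nh^3}}\Big(1+\frac{\|e\|}b\Big)\le\frac{c\alpha}{\sqrt{nh^3}}+\frac{c\|e\|^2}{b^2}.\tag{14}$$

Combine (11), (13) and (14) and remove the conditioning. By (9) and Lemma 2, $\mathbf E\|e\|^2\le c\Lambda^4\rho^2$. Inserting (3) completes the proof. ∎

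The kernel $K$ is a Schwartz function with integral one, and its moments of positive order vanish. Hence $\|g_h-g\|_\infty\le ch^r$. For the bandwidth in b), each of the three terms in Lemma 3 is at most $h^r\le1$. This verifies the assumptions of the lemma and proves b).

For a), $\zeta$ is one-dimensional, so $\mathbf E\|\hat f-Af\|^2\le c/n$. With Lemma 2 and (9) this gives $\mathbf E\|\hat f-f\|\le c\Lambda^2n^{-1/(2+q)}$. Finally, $\int_0^1|\tilde g-g_h|\le c\alpha\|\hat f-f\|/h$, and a) follows. ∎

### 7.4 Proof of Theorem 2

We use two standard facts [17, Chapter 2].

- *Assouad's lemma.* Let densities be indexed by $\{0,1\}^J$. Suppose that each coordinate changes the density on its own set, by at least $\delta_0$ in $L_1$, and that these sets are disjoint. If neighbouring data distributions have Kullback–Leibler divergence at most $c$, the minimax risk is at least a constant times $J\delta_0$.
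- *Two mixtures.* Let two priors be supported on sets of densities at $L_1$ distance at least $\delta_0$. If the mixed data distributions have total variation distance at most $1/2$, the minimax risk is at least $\delta_0/8$.

**The common construction.** Let $\psi:\mathbb R^{d^*}\to[0,1]$ be smooth, supported in the open unit cube, and equal to one on its *core* $[1/4,3/4]^{d^*}$. Let $\psi_Q$ be its rescaling to a cube $Q$. For grid cubes of side $s$, every sum $\sum_Qt_Q\psi_Q$ with $|t_Q|\le s^p$ is $(p,C)$-smooth. A function bounded by one can be passed to the next level by a fixed smooth bounded function that is the identity on $[-2,2]$.

Fix smooth densities $g_0$ and $\chi$, supported in $[0,1]$ and $[1/4,3/4]$ respectively, with $g_0\ge1$ on $[1/4,3/4]$. Put $\vartheta_0=1/(8\|\chi\|_\infty)$.

Let $U$ consist of the first $d^*$ coordinates of $X$, and let $T=X^{(d)}=m(X)$.

- With probability $\vartheta\le\vartheta_0$ the input is *active*. Then $U$ is uniform on the cores of certain cubes of equal size in $[0,1/2]^{d^*}$, and $T$ has a conditional density $\nu_U$ supported in $[1/4,3/4]$. In each construction the average $\bar\nu$ of these densities is at most $1/\vartheta_0$.
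- Otherwise $U$ is uniform on $[3/4,1]^{d^*}$, and $T$ has density $(g_0-\vartheta\bar\nu)/(1-\vartheta)$.

The other coordinates are independent of $(U,T)$, and uniform unless stated otherwise. All our functions $f$ vanish on inactive inputs. The density of $T+\alpha f(X)$ is therefore

$$g_f=g_0+\vartheta\,\mathbf E\big\{\nu_U(\cdot-\alpha f(X))-\nu_U\,\big|\,\text{active}\big\}.\tag{15}$$

In each construction $h\to0$ uniformly in $\alpha$, the density $g_f$ is supported in $[0,1]$, and

$$\|(g_f-g_0)^{(k)}\|_\infty\le c_rh^{r-k}\qquad(k=0,\dots,\lceil r\rceil),\tag{16}$$

with $c_r$ depending only on $r$. This makes $g_f$ $(r,C)$-smooth.

**The bound $\min\{R_0,R_1\}$.** Let $\varepsilon$ be standard normal, $\vartheta=\vartheta_0$, $h=\min\{R_0,R_1\}^{1/r}$ and $s=n^{-1/(2p+d^*)}$. Take

$$J=\min\{\lfloor1/(2s)\rfloor^{d^*},\lfloor1/(2h)\rfloor\}$$

cubes $Q_j$ of side $s$. Assign to each of them $M=\lfloor\lfloor1/(2h)\rfloor/J\rfloor$ intervals $[y_k,y_k+h)\subset[1/4,3/4]$, all disjoint. Then $JMh\ge1/8$. For $u\in Q_j$ let $\nu_u$ be the average of $h^{-1}\chi((\cdot-y_k)/h)$ over the intervals of $Q_j$.

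Put $\rho=h^{1+r}/\alpha\le s^p$ and $f_\sigma=\rho\sum_j\sigma_j\psi_{Q_j}$ for $\sigma\in\{0,1\}^J$. On an interval of $Q_j$, with $z=(y-y_k)/h$,

$$g_{f_\sigma}(y)-g_0(y)=\frac{\sigma_j\vartheta_0}{JMh}\big(\chi(z-h^r)-\chi(z)\big).$$

Thus (16) holds, and changing $\sigma_j$ changes the density by at least $ch^r/J$ in $L_1$. The corresponding divergence is $n\vartheta_0\rho^2/(2J)$. It is bounded, because $h^r\le R_0$ gives $n\rho^2\le s^{-d^*}$ and $h^r\le R_1$ gives $n\rho^2\le1/h$. Assouad's lemma yields the lower bound $ch^r$.

In the remaining two constructions we use, for all active $u$,

$$\nu_u(t)=\nu(t)=z_h^{-1}\chi(t)\big(1+\cos(\pi t/h)\big),$$

where the normalizing constant $z_h$ tends to one.

**The bound $\Lambda^{-r}R_2$.** Let $h_2=R_2^{1/r}$, so that $nh_2^r(h_2/\alpha)^{2+q}=1$. We always have $R_2\le R_0$. If $h_2>\alpha$, then $\alpha^2/n=h_2^{r+2}(h_2/\alpha)^q\ge h_2^{2r+3}$. In that case $R_2\le R_1$ and the first bound suffices. So assume $h_2\le\alpha$.

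Let $\varepsilon$ be standard normal. For a small constant $c_1$ put

$$j=2\lceil\Lambda\rceil,\qquad h=c_1h_2/j,\qquad b=h/\alpha,\qquad\vartheta=\vartheta_0h^r .$$

Take all $J$ grid cubes of side $(jb)^{1/p}$ in $[0,1/2]^{d^*}$. Then $J\ge c(jb)^{-q}$, and $J\le(jb)^{-q}\le cn$.

Let $f=b\sum_Q\xi_Q\psi_Q$ with independent $\xi_Q$. Under the first prior, $\xi_Q$ is binomial$(j,1/2)$ conditioned to be even. Under the second, it is conditioned to be odd. With $\chi_f=J^{-1}\sum_Q\chi(\cdot-h\xi_Q)$, formula (15) becomes

$$g_f(y)-g_0(y)=\frac\vartheta{z_h}\Big[\chi_f(y)\big(1\pm\cos(\pi y/h)\big)-\chi(y)\big(1+\cos(\pi y/h)\big)\Big],$$

with $+$ under the first prior and $-$ under the second. Thus (16) holds. Moreover, $\int|\chi_f-\chi|\le cjh\to0$ and $\int\chi(y)|\cos(\pi y/h)|\,dy\to2/\pi$. So the two sets of densities have distance at least $ch^r\ge c\Lambda^{-r}R_2$.

Condition on the inputs. In a cube with $N$ observations, the sum of the $Z_k$ divided by $\sqrt N$ is sufficient. It is normal with mean $b\sqrt N\xi_Q$ and variance one. Up to sign, the difference of its two mixture densities is $2^{1-j}$ times the $j$-th finite difference, with step $b\sqrt N$, of the standard normal density. The $j$-th derivative of that density has $L_1$ norm at most $\sqrt{j!}$, by the norm formula for Hermite polynomials. So the total variation distance in this cube is at most $2^{-j}(jb^2N)^{j/2}$.

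A binomial variable with mean $\lambda$ has $k$-th moment at most $(\lambda+k)^k$. The total variation distance of the two mixed data distributions is therefore at most

$$J\,2^{-j}\big(jb^2n\vartheta/J+j^2b^2\big)^{j/2}.$$

Here $jb\le c_1$, and $jb^2n\vartheta/J\le cj^{1+q}(c_1/j)^{2+q+r}$. So the bracket is at most one, and $J2^{-j}\to0$. This proves the bound.

**The bound $R_3(\gamma^*)$.** For a small constant $c_1$ put

$$\rho=c_1n^{-1/(2+\gamma^*)},\qquad h=(\alpha\rho)^{2/(r+2)},\qquad s=\rho^{1/p},\qquad s'=s^{1/\max\{p,1\}},\qquad\vartheta=\vartheta_0 .$$

Choose $2J$ non-overlapping pairs of grid cubes $(Q_i,Q_i+se_1)$ of side $s$ in $[0,1/2]^{d^*}$, with $J\ge cs^{-d^*}$. The active cubes are the $Q_i$. Let $V$ consist of the next $d^*$ coordinates of $X$. It is uniform on the cores of $H\ge c(s')^{-d^*}$ grid cubes $Q_k'$ of side $s'$. Then $JH\ge c\rho^{-2\gamma^*}$.

Take independent uniform signs $\sigma_1,\dots,\sigma_J,\sigma_1',\dots,\sigma_H'$, and let $\sigma_{J+i}=-\sigma_i$. For $p>1$ set

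$$f=\Gamma\big(u+F(v)e_1\big),\qquad\Gamma=\rho\sum_i\sigma_i(\psi_{Q_i}-\psi_{Q_i+se_1}),\qquad F=s\sum_{k:\,\sigma_k'=-1}\psi_{Q_k'}.$$

For $p\le1$ set

$$f=\min\Big\{1,\Big|\rho\sum_i\sigma_i\psi_{Q_i}(u)+\rho\sum_k\sigma_k'\psi_{Q_k'}(v)\Big|\Big\}-\rho .$$

In both cases the inner sum is a model of level one with two summands, and the outer function is admissible. Hence $f\in\mathcal F$. Moreover, $f=0$ on inactive inputs, and $f=\rho\sigma_i\sigma_k'$ on the product of the cores of $Q_i$ and $Q_k'$.

Given that the input is active, $f(X)$ is uniform on $\{-\rho,\rho\}$. So for every choice of signs,

$$g_f-g_0=\frac{\vartheta_0}2\big(\nu(\cdot-\alpha\rho)+\nu(\cdot+\alpha\rho)-2\nu\big).$$

Since $(\alpha\rho/h)^2=h^r$, (16) holds. Taylor's formula gives $g_f-g_0=\vartheta_0(\alpha\rho)^2\nu''/2+O(h^{2r})$ uniformly. As $\int|\nu''|\ge c/h^2$, we obtain $\int|g_f-g_0|\ge ch^r\ge cR_3(\gamma^*)$.

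Choose the noise such that $Z\in\{-1,1\}$ with $\mathbf P\{Z=1|X\}=(1+f(X))/2$. Then $|\varepsilon|\le1+\rho$, so the noise condition holds. We compare the mixture over the signs with $f=0$. The likelihood ratio of one observation is $1+Zf(X)$. For an independent copy $\tilde f$ of $f$, the $\chi^2$-divergence therefore equals

$$\mathbf E\Big(1+\int f\tilde f\,d\mathbf P_X\Big)^n-1\le\mathbf E\exp\big(n\vartheta_0\rho^2\,\bar S\bar S'\big)-1,$$

where $\bar S$ and $\bar S'$ are independent averages of $J$ and $H$ uniform signs. Averages of signs are sub-Gaussian, so

$$\mathbf E\exp\big(n\vartheta_0\rho^2\,\bar S\bar S'\big)\le\mathbf E\exp\Big(\frac{n^2\rho^4(\bar S')^2}{2J}\Big)\le\Big(1-\frac{n^2\rho^4}{JH}\Big)^{-1/2}.$$

Finally, $n^2\rho^4/(JH)\le c\,c_1^{4+2\gamma^*}$. For small $c_1$ the total variation distance is at most $1/2$, and the bound follows. ∎

### 7.5 Proof of Corollary 1

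By Theorem 1, the better of the two bounds is at most $c\Lambda^6(\min\{R_0,R_1\}+R_2+R_3(\gamma))$. Under the assumptions of a) we have $\gamma=\gamma^*$, so Theorem 2 proves a).

For b) it suffices to show $R_3(q/2)\le\max\{R_1,R_2\}$. Write this maximum as $h^r$ and put $b=h/\alpha$. Then $n^{-1/2}b^{-1}\le h^r$ and $n^{-1}b^{-2-q}\le h^r$. The geometric mean with weights $q/(1+q)$ and $1/(1+q)$ gives

$$b^{-2}n^{-(2+q)/(2+2q)}\le h^r .$$

For $q\le2$ we have $(2+q)/(2+2q)\le4/(4+q)$. Hence $b^{-2}n^{-4/(4+q)}\le h^r$, which is the claim.

For c), the stated inequality is equivalent to $R_0\le R_1$. If it holds, Theorems 1 a) and 2 give $\mathcal R_n(\alpha)\approx R_0$. If it fails, $R_1/R_0$ is a negative power of $n$. The same is true of $R_2/R_0$ and $R_3(q)/R_0$, because $R_2$ and $R_3(q)$ are strictly higher powers of $\alpha n^{-1/(2+q)}$ than $R_0$. Since $R_3(\gamma)\le R_3(q)$, Theorem 1 b) completes the proof. ∎
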